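\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\gen}{gen}

\begin{document}

\title{Optimal Scheduling under Age of Information Constraints Can Require Nearly Exponentially Large Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sources that share several channels, where the age of information (AoI) of each source must stay within its own integer constraint. Grouping-based schedulers divide the sources into groups and give each group separate channels. We study how large the groups must be if no channel is to be lost, allowing any partition and any scheduler inside a group. For every $\varepsilon>0$ and all sufficiently large $D$, we construct an instance with constraints at most $D$ that needs at least $2^{D^{1-\varepsilon}}$ channels, and for which every division into two or more groups costs at least one more channel. Its optimal scheduler leaves no slot idle. For instances with this full utilization property, we also prove that groups of $2^{O(D\log D)}$ channels always suffice. The worst-case group size under full utilization is therefore $2^{D^{1+o(1)}}$.
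\end{abstract}

\section{Introduction}

A controller that relies on remote sensors needs recent data from each of them at all times. Such a requirement is expressed by an upper limit on the age of information (AoI) \cite{kaul} of every source. The design problem is then to meet all the limits $d_1,\dots,d_N$ with as few channels as possible. The load $L=\sum_n 1/d_n$ is a lower bound on the number of channels.

Wang, Sun, Sun, Zhou and Niu \cite{wang}, improving on the Aion scheduler \cite{aion}, approach this problem by grouping. Their two-step grouping algorithm (TGA) first removes groups that fill a whole number of channels exactly, and then groups the remaining sources heuristically. The first step recognizes harmonic constraint vectors and certain unions of two such vectors. It is natural to try to extend this list of small, perfectly packed groups until grouping loses nothing, at least on instances that can be packed perfectly. In this paper we determine how large the groups on such a list would have to be.

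The channel minimization problem is also known as windows scheduling, for which Bar-Noy and Ladner \cite{barnoy} showed that $L+O(\log L)$ channels suffice as $L$ grows. Recent work settles the density threshold \cite{kawamura} and the complexity \cite{kleinberg,fotakis} of the single-channel case. These results do not say when an optimal scheduler can be split.

The closest earlier work is in number theory. A scheduler whose number of channels $K$ equals the load is an exact $K$-cover: a family of residue classes that covers each integer exactly $K$ times. Porubsk\'y asked for exact $K$-covers that do not split into two exact covers. Choi found one for $K=2$, Zhang \cite{zhang} found one for every $K$, and Pan and Zhao \cite{pan} strengthened Zhang's result. Thus unsplittable groups with arbitrarily many channels are known. The arguments of \cite{zhang,pan} rest on sets of $K$ pairwise coprime moduli, so with moduli at most $D$ they give only $K<D$. Also related are Steinberger's minimal vanishing sums of roots of unity with large coefficients \cite{steinberger}. There the roots are prescribed. If they may be chosen afresh, a vanishing sum can be replaced by a union of regular polygons with the same number of terms \cite{lam}. A scheduler has this freedom, since it receives only the constraints and chooses all transmission times. Overcoming it is the main difficulty below.

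Our contributions are the following.
\begin{itemize}
\item For every $\varepsilon>0$ and all large $D$, we construct a perfectly packed instance with constraints at most $D$ and at least $2^{D^{1-\varepsilon}}$ channels that cannot be split without losing a channel. It contains many groups of identical sources that fill one channel exactly, and setting aside any one of them is suboptimal.
\item We prove that an unsplittable perfectly packed instance with $v$ distinct constraints, all at most $D$ ($D\ge2$), has at most $v(3D^3)^v$ sources. So the exponent $1$ in the construction is best possible for such instances.
\end{itemize}

Section II gives the model, and Section III formulates the problem and states the theorems. Section IV develops three building blocks whose schedules are forced. Section V assembles them into the instance. Section VI proves the upper bound, and Section VII concludes.

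\section{System Model}

We use the model of \cite{wang}. Time is slotted, and $N$ sources report to a fusion center over $K$ reliable channels. In each slot at most $K$ sources transmit, and a source may use different channels in different slots. The AoI of source $n$ starts at $A_n(1)=1$ and evolves as
\begin{equation}
A_n(t+1)=\begin{cases}1,&\text{if source $n$ transmits in slot $t$},\\ A_n(t)+1,&\text{otherwise}.\end{cases}
\end{equation}
An \emph{instance} is a vector $\bm d=[d_1,\dots,d_N]$ of positive integers. A scheduler is feasible if $A_n(t)\le d_n$ for all $n$ and $t$. Let $K^\star(\bm d)$ be the least number of channels for which a feasible scheduler exists, and let $L(\bm d)=\sum_n1/d_n$. The distinct values in $\bm d$ are $u_1,\dots,u_v$, and $u_j$ occurs $o_j$ times.

We use two facts from \cite[Lemmas 1 and 2]{wang}: $K^\star(\bm d)\ge L(\bm d)$, and some cyclic scheduler attains $K^\star(\bm d)$. The mean of a periodic function $f$ is written $\E f$.

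\section{Problem Formulation and Analysis}

\begin{definition}
An instance is \emph{tight} if $K^\star(\bm d)=L(\bm d)$. A partition of its sources into nonempty groups $\bm d_1,\dots,\bm d_k$ is a \emph{lossless grouping} if $\sum_iK^\star(\bm d_i)=K^\star(\bm d)$. An instance, tight or not, is \emph{irreducible} if it has no lossless grouping with $k\ge2$.
\end{definition}

In a lossless grouping with the largest number of groups, every group is irreducible. In a lossless grouping of a tight instance, every group is tight, because the load is additive. Define
\begin{equation}
B(D)=\sup\{K^\star(\bm d):\ \bm d\text{ is tight and irreducible},\ \max_n d_n\le D\}.
\end{equation}
This is the smallest limit on the channels per group under which every tight instance with constraints at most $D$ has a lossless grouping.

\begin{definition}
A \emph{profile} of $\bm d$ is a family of functions $f_j:\Z\to\Z_{\ge0}$, $1\le j\le v$, such that $f_j$ is $u_j$-periodic, $\E f_j=o_j/u_j$, and $\sum_jf_j$ is constant.
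\end{definition}

\begin{lemma}\label{profile}
An instance is tight if and only if it has a profile.
\end{lemma}

\begin{proof}
Take a cyclic scheduler with $L$ channels and cycle length $C$. Source $n$ transmits at least $C/d_n$ times per cycle, and there are at most $LC$ transmissions in all. Hence every gap of source $n$ equals $d_n$, and every slot carries $L$ transmissions. Let $f_j(t)$ count the sources with constraint $u_j$ that transmit in slot $t$. This is a profile. Conversely, given a profile, assign $f_j(t)$ sources with constraint $u_j$ to the residue class $t\bmod u_j$. This scheduler uses $\sum_jf_j=L$ channels.
\end{proof}

Already in a small instance, removing a harmonic group can be a mistake. The following example is in the spirit of Choi's cover.

\begin{Example}
Let $\bm d=[3,3,5,5,5,5,6,10,15,30,30,30,30,30,30]$, so $L=2$. The residues below cover every slot twice, so $K^\star=2$.
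\begin{center}
\begin{tabular}{lcccccc}
constraint&3&5&6&10&15&30\\
residues&1, 2&1, 2, 3, 4&0&5&0&3, 9, 10, 20, 21, 27
\end{tabular}
\end{center}
A lossless split would consist of two channels with exact periods. Coprime periods cannot share a channel, so one channel carries $3,3,6$ and the other carries $5,5,5,5,10$. The source with constraint $15$ fits on neither. On the first channel it would have the same residue modulo $3$ as the source with constraint $6$, and the two would collide. On the second it would likewise collide with the source with constraint $10$. So $\bm d$ is irreducible. The first step of TGA removes the harmonic group formed by the $5$'s and the $30$'s, and therefore TGA uses at least three channels.
\end{Example}

Our main results are as follows.

\begin{thm}\label{lower}
For every $\varepsilon>0$ and all sufficiently large $D$, there is a tight irreducible instance whose constraints are squarefree and at most $D$, and for which $K^\star\ge2^{D^{1-\varepsilon}}$.
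\end{thm}

\begin{thm}\label{upper}
Let $D\ge2$. A tight irreducible instance with $v$ distinct constraints, all at most $D$, satisfies $K^\star\le N\le v(3D^3)^v$.
\end{thm}

Since $v\le D$, the two theorems give $B(D)=2^{D^{1+o(1)}}$.

To prove Theorem \ref{lower}, we force many sources with the same constraint to transmit simultaneously. The next lemma shows that this is enough.

\begin{lemma}\label{shift}
Let $\bm d$ be tight and $W\in\Z^+$. Suppose that, in every profile, $f_j$ takes only values divisible by $W$ and takes the value $0$. Then in every lossless grouping, a group containing a source with constraint $u_j$ needs at least $W$ channels.
\end{lemma}

\begin{proof}
Choose a profile for each group, and let $f$ be the function for $u_j$ in the group considered. The profiles add up to a profile of $\bm d$, and they still do so after this group is shifted in time by any $s$. Hence $f(t+s)\equiv f(t)\pmod W$ for all $s,t$. Since $0\le f\le f_j$, the function $f$ vanishes somewhere, so all its values are divisible by $W$. It is not identically zero, so it reaches a value of at least $W$.
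\end{proof}

\section{Building Blocks with Forced Schedules}

The construction passes irregular traffic patterns, called signals, from one set of sources to the next. Each set has just enough sources to compensate the irregularity it receives. It can do so in only one way, and this creates new signals. A \emph{seed} creates a signal, a \emph{junction} combines two signals and distributes the result, and an \emph{amplifier} turns each share into a signal that can be stronger than the original ones.

\subsection{Notation}

For a finite set $A$ of primes, let $d_A$ be their product. \emph{Class $A$} is the set of sources with constraint $d_A$. By the Chinese remainder theorem, a $d_A$-periodic function is a function of the coordinates $x_p=t\bmod p$, $p\in A$. We call it a function of $A$. We specify a class by an \emph{intended function} $f^*$ of $A$ with nonnegative integer values, and we give the class $d_A\E f^*$ sources. Only this number is part of the instance.

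Given \emph{phases} $\alpha_p\in\Z_p$, let $z_p$ be the indicator of $x_p=\alpha_p$, and let $z_A=\prod_{p\in A}z_p$. Put $\pi_p=p-1$, and write $A-p$ for $A\setminus\{p\}$.

Let $\cN(X)$ be the space of sums of functions, each of which is independent of at least one coordinate in $X$. Define
\begin{equation}
k_X=\prod_{p\in X}\Big(z_p-\frac{1-z_p}{\pi_p}\Big).
\end{equation}
Each factor sums to zero over $x_p$. So, with the coordinates outside $X$ fixed,
\begin{equation}\label{kernel}
\sum_{x_X}k_Xh=0\quad\text{for }h\in\cN(X),\qquad\qquad\sum_{x_X}k_Xz_X=1.
\end{equation}
In any profile the total is constant. Hence, for nonempty $X$,
\begin{equation}\label{local}
\sum_{A\supseteq X}f_A\in\cN(X),
\end{equation}
where $f_A$ is the function of class $A$.

Fix an integer $r\ge3$, and put $m=r^2$ and $g=16r+1$. We use the following distinct primes.
\begin{itemize}
\item There are $2r^2$ \emph{colors}, and each color has its own \emph{block} of $g$ \emph{small primes}.
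\item There is one prime $q_0\ge g^m$, used only in seeds.
\item Each \emph{large prime} $w$ satisfies $P\le\pi_w\le(1+\eta)P$ and has a color. The block of that color is denoted by $Q_w$.
\item There is one prime $p_0$ with $\frac34P\le\pi_{p_0}\le\frac34(1+\eta)P$.
\end{itemize}
The choices are made in this order. The small primes are sufficiently large, with ratios sufficiently close to $1$, in terms of $r$. The prime number theorem permits this. Next $q_0$ is fixed, and then $\eta>0$ is taken sufficiently small. All of these depend only on $r$. Finally, $P$ is any sufficiently large number. The lemmas on the three building blocks are asserted for such choices.

An \emph{address} $U$ consists of $p_0$ and $m$ large primes of distinct colors. Its \emph{facets} are the sets $U-w$, $w\in U$. For $X\subseteq U$, let $X^\circ=X-p_0$ and $Q_X=\bigcup_{w\in X^\circ}Q_w$. A \emph{transversal} of $X$ is a set with one prime from each block $Q_w$, $w\in X^\circ$. Put $\sigma_w=\sum_{q\in Q_w}z_q$.

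\begin{definition}
Let $X$ be a facet containing $p_0$. A \emph{signal} on $X$ of weight $W\in\Z^+$ is a function of the form
\[
W z_X\prod_{w\in X^\circ}\rho(\sigma_w)
\]
for some phases, where either $\rho(s)=s$ (type I) or $\rho(s)=\min\{s,1\}$ (type II).
\end{definition}

Thus a type I signal is $W\sum_\tau z_Xz_\tau$ and a type II signal is $W\max_\tau z_Xz_\tau$, with $\tau$ ranging over the transversals of $X$. The means of the signals, and of all intended functions below, do not depend on the phases.

\subsection{The Seed}

Let $X$ be a facet containing $p_0$, and let $h^*$ be a type II signal on $X$ of weight $1$. Choose distinct values $i_\tau\in\Z_{q_0}$ for the transversals $\tau$ of $X$. The seed on $X$ has a class $X\cup\tau\cup\{q_0\}$ for each $\tau$. This class has a single source, with intended function $z_Xz_\tau\mathbf 1[x_{q_0}=i_\tau]$. The seed also has the class $X\cup Q_X\cup\{q_0\}$, whose intended function is $h^*$ minus the sum of the preceding ones. It is nonnegative because the $i_\tau$ are distinct.

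\begin{lemma}\label{seed}
Let $G$ be the sum of the functions of the seed's classes in a profile. Suppose $G+h\in\cN(X)$ for some $h$ independent of $x_{q_0}$. Then $G$ is a type II signal on $X$ of weight $1$.
\end{lemma}

\begin{proof}
As a function of $X\cup Q_X\cup\{q_0\}$, $G$ has nonnegative integer values with the same sum as $h^*$. This sum is at most $q_0d_{Q_X}<P/2$. So for each $w\in X$ there is a value $\xi_w$ such that $G=0$ whenever $x_w=\xi_w$. The difference of $G$ at two values of $x_{q_0}$ lies in $\cN(X)$, so its alternating sum over any box $\prod_{w\in X}\{x_w,\xi_w\}$ with $x_w\ne\xi_w$ is zero. Only the corner $x$ can contribute to that sum. Hence $G$ is independent of $x_{q_0}$.

The single source for $\tau$ determines an event $E_\tau$ that prescribes the coordinates in $X\cup\tau$. By the independence just proved, $G\ge1$ on $E=\bigcup_\tau E_\tau$.

We now use a standard compression. For each $p\in X\cup Q_X$ in turn, if the events involving $p$ prescribe different values of $x_p$, replace these by one common value. On each line in direction $p$, this does not increase the size of the union. At the end the union has density $\E h^*$.

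Suppose some replacement occurs, and consider the last one, at $p$. All other coordinates already have common phases. Consider the line on which they equal their phases, except that, if $p$ is small, the other coordinates of its block differ from their phases. Only events involving $p$ meet this line. The union has at least two points on it before the replacement and one afterwards. So the density of $E$ exceeds $\E h^*=\E G$, which is impossible.

Therefore the indicator of $E$ is a type II signal. It is at most $G$ and has the same mean, so it equals $G$.
\end{proof}

\subsection{The Junction}

A junction has an address $U$, two distinct primes $a,b\in U^\circ$, a weight $W$, a type, and a \emph{routing}. The routing assigns to each transversal $\tau$ of $U$ a prime $w\in U^\circ\setminus\{a,b\}$, written $\tau\to w$. For given phases, let $h_a=z_{U-a}\phi_a$ and $h_b=z_{U-b}\phi_b$ be the signals of that weight and type on $U-a$ and $U-b$. Put
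\[
\mu=\min\{\phi_a,\phi_b\},\qquad\psi_w=W\sum_{\tau\to w}z_\tau,\qquad\chi_T=z_{U\setminus T}\prod_{w\in T}(1-z_w)\quad(T\subseteq U).
\]
The junction is the single class $U\cup Q_U$, with intended function
\begin{equation}\label{values}
f^*=\mu\chi_{ab}+(\phi_a-\mu)\chi_{ap_0}+(\phi_b-\mu)\chi_{bp_0}+(\phi_a+\phi_b-2\mu)\chi_{p_0}
+\sum_w\psi_w\chi_w+\Big(\sum_w\psi_w-\mu\Big)\chi_\emptyset.
\end{equation}
Here and below, braces are omitted in subscripts. The function is nonnegative because $\sum_w\psi_w=W\prod_{w\in U^\circ}\sigma_w\ge\mu$. Expanding the $\chi_T$ gives
\begin{equation}\label{expanded}
f^*=-h_a-h_b+\sum_w\psi_wz_{U-w}+\mu z_{U-a-b}+(\phi_a-\mu)z_{U-a-p_0}+(\phi_b-\mu)z_{U-b-p_0}.
\end{equation}
We call the last three terms the \emph{remainders}.

We will show that $f^*$ is the only cheapest way to compensate the two signals. The proof uses the following form of the usual lexicographic perturbation argument in linear programming.

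\begin{lemma}\label{lex}
Let $\Pi\subseteq\mathbb R_{\ge0}^I$ be a polyhedron and $y^*\in\Pi$. Let $I$ be divided into levels $I_1,I_2,\dots$, and let $\beta_i>0$. Suppose that every other $y\in\Pi$ satisfies $\sum_{i\in I_s}\beta_i(y_i-y_i^*)>0$ on the first level $I_s$ where it differs from $y^*$. Then there is $\delta>0$ with the following property. If $0<M_{s+1}\le\delta M_s$ for all $s$, and $\beta_iM_s\le c_i\le(1+\delta)\beta_iM_s$ for $i\in I_s$, then $y^*$ is the unique minimizer of $\sum_ic_iy_i$ on $\Pi$.
\end{lemma}

\begin{proof}
For each of the finitely many vertices $y\ne y^*$, with first differing level $I_s$,
\[
\sum_ic_i(y_i-y_i^*)\ge M_s\Big(\sum_{i\in I_s}\beta_i(y_i-y_i^*)-O(\delta)\Big)>0
\]
when $\delta$ is small. The costs are positive, so the minimizers form a nonempty bounded face of $\Pi$. This face has no vertex other than $y^*$.
\end{proof}

\begin{lemma}\label{junction}
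Let $h_a,h_b$ be signals of the junction's weight and type on $U-a$ and $U-b$, possibly with different phases. Let $f\ge0$ be a function of $U\cup Q_U$ with $\E f=\E f^*$. Assume that:
\begin{enumerate}
\item[(i)] $f+h_a\in\cN(U-a)$, $f+h_b\in\cN(U-b)$, and $f\in\cN(U-p_0)$;
\item[(ii)] for each $w\in U^\circ\setminus\{a,b\}$, $f$ is the sum of an element of $\cN(U-w)$, a function independent of $Q_w$, and functions of $(U-w)\cup\tau$ with $\tau\to w$.
\end{enumerate}
Then $f=f^*$ for some choice of phases.
\end{lemma}

\begin{proof}
Dividing by $W$, we may assume $W=1$. Any coordinates outside $U\cup Q_U$ are fixed arbitrarily.

\emph{Part 1: the two signals have common phases.} Let $h_a$ use phases $\alpha$ and $h_b$ use phases $\alpha'$. The phases at $a$, $b$, $Q_a$ and $Q_b$ each matter to only one signal, so we take $\alpha=\alpha'$ there. Let $C=U\setminus\{a,b\}$. Write $\phi_a=S\rho(\sigma_b)$ and $\phi_b=S'\rho(\sigma_a)$, where $S$ and $S'$ are the product $\prod_{w\in C^\circ}\rho(\sigma_w)$ under $\alpha$ and $\alpha'$. Put
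\[
\kappa=-(1-z_a)k_{U-a},\qquad\kappa'=-(1-z_b)k'_{U-b},
\]
where $k'$ uses $\alpha'$. Fix the small coordinates. By (i) and \eqref{kernel},
\[
\sum_{x_U}f\kappa=\pi_a\phi_a\ge P\phi_a,\qquad\sum_{x_U}f\kappa'=\pi_b\phi_b\ge P\phi_b.
\]
Both $\kappa$ and $\kappa'$ are at most $4/(3P)$ everywhere. Where both are nonzero, we have $z_a=z_b=0$, and so both are at most $1/P$. If moreover $\alpha_C\ne\alpha'_C$, then $x_C$ differs from one of these two, and one of $\kappa,\kappa'$ is at most $4/(3P^2)\le1/(3P)$.

It follows that $\frac34\kappa+\frac14\kappa'$ and $\frac14\kappa+\frac34\kappa'$ are always at most $1/P$. When $\alpha_C\ne\alpha_C'$, so is $\frac34(\kappa+\kappa')$. Since $f\ge0$,
\begin{equation}\label{firstorder}
\sum_{x_U}f\ge P^2\Big(\tfrac34(\phi_a+\phi_b)-\tfrac12\nu\Big),
\end{equation}
where $\nu=\min\{\phi_a,\phi_b\}$ if $\alpha_C=\alpha'_C$, and $\nu=0$ otherwise.

For common phases, the mean of $\mu$ is $\bar\mu=\E S\cdot\E\min\{\rho(\sigma_a),\rho(\sigma_b)\}>0$. By \eqref{values}, the average of $\sum_{x_U}f^*$ over the small coordinates is at most
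\begin{equation}\label{intendedcost}
(1+\eta)^2P^2\Big(\tfrac34\E(\phi_a+\phi_b)-\tfrac12\bar\mu\Big)+O(P).
\end{equation}
For constants $s,s'\ge0$ we have $\E\min\{sS,s'S'\}\le\min\{s,s'\}\E S$, because $\E S=\E S'$. For $s=s'=1$ the inequality is strict unless $S=S'$. Conditioning on the coordinates in $Q_a\cup Q_b$, we get $\E\nu<\bar\mu$ unless $\alpha_C=\alpha'_C$ and $S=S'$. A positive gap is at least $1/d_{Q_U}$, since both numbers are means of integer-valued functions of $Q_U$. For small $\eta$ and large $P$, such a gap together with \eqref{firstorder} and \eqref{intendedcost} contradicts $\E f=\E f^*$. So $\alpha_C=\alpha'_C$ and $S=S'$, and both signals are given by the phases $\alpha$. We use these phases from now on.

\emph{Part 2: a polyhedron independent of the primes.} Choose $\xi_p\ne\alpha_p$ for each $p\in U\cup Q_U$, and restrict $f$ to the box $\prod_p\{\alpha_p,\xi_p\}$. The restriction has the form $\sum_{T\subseteq U}y_T(J)\chi_T$, where $J=\{q\in Q_U:z_q=1\}$. Expand it as a multilinear polynomial in $(z_w)_{w\in U}$. The coefficient of $z_U$ is $\sum_T(-1)^{|T|}y_T$, and the coefficient of $z_{U-w}$ is
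\[
F_w=\sum_{T\ni w}(-1)^{|T|-1}y_T.
\]
An element of $\cN(U-w)$ contributes to neither. Therefore (i) gives
\begin{equation}\label{poly}
y\ge0,\qquad\sum_T(-1)^{|T|}y_T=0,\qquad F_a=-\phi_a,\qquad F_b=-\phi_b,\qquad F_{p_0}=0.
\end{equation}
For each remaining $w$, (ii) gives a further linear condition:
\begin{enumerate}
\item[($\ast$)] every monomial of $F_w$, as a multilinear polynomial in $(z_q)_{q\in Q_U}$, avoids $Q_w$ or is contained in some $\tau\to w$.
\end{enumerate}
Let $\Pi$ be the polyhedron defined by \eqref{poly} and ($\ast$). The restriction $y^*$ of $f^*$ is the same for every box, and it lies in $\Pi$ by \eqref{expanded}. For fixed $r$, only finitely many pairs $(\Pi,y^*)$ arise, whatever the primes are.

\emph{Part 3: $y^*$ is lexicographically optimal.} Group the indices $(T,J)$ into levels by $(|T|,|J|)$. Order the levels by decreasing $|T|$, and then by increasing $|J|$. Let $\beta_T=\frac34$ if $p_0\in T$, and $\beta_T=1$ otherwise. We check the hypothesis of Lemma \ref{lex}, according to the first level on which $y\in\Pi$ differs from $y^*$.

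If $|T|\ge3$ there, then $y^*=0$ on that level, and the claim is clear.

Suppose $|T|=2$ there, so that $y_T=0$ for $|T|\ge3$. Fix $J$, and assume by symmetry that $\phi_a\ge\phi_b$ at $J$. From \eqref{poly}, $\sum_{w\ne a}y_{aw}\ge\phi_a$ and $\sum_{w\ne b}y_{bw}\ge\phi_b$. Hence
\[
\sum_{|T|=2}\beta_Ty_T\ge\tfrac34\sum_{w\ne a}y_{aw}+\tfrac14\sum_{w\ne b}y_{bw}\ge\tfrac34\phi_a+\tfrac14\phi_b.
\]
Equality in the first step requires all terms other than $y_{ab}$ and $y_{ap_0}$ to vanish. Equality in the second then requires $y_{ab}=\phi_b$ and $y_{ap_0}=\phi_a-\phi_b$. These are exactly the values of $y^*$, so the claim holds.

Now suppose $y_T=y_T^*$ for all $|T|\ge2$. Then \eqref{poly} shows that $y_a$, $y_b$ and $y_{p_0}$ agree with $y^*$. For $w\in U^\circ\setminus\{a,b\}$ we have $y_w=F_w$, and, summing over these $w$,
\begin{equation}\label{empty}
y_\emptyset=\sum_wF_w-\mu.
\end{equation}
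For $|J|<m$ we have $y_w^*(J)=\psi_w(J)=0$, so a first difference on such a level is positive. If there is none, $F_w$ has no monomial of degree less than $m$. By ($\ast$),
\[
F_w=\gamma_w+\sum_{\tau\to w}\zeta_\tau z_\tau
\]
for constants $\zeta_\tau$ and a function $\gamma_w$ independent of $Q_w$. Now $\gamma_w(J)=F_w(J\setminus Q_w)\ge0$, and this value is zero when $J$ is a transversal of $U$. Evaluating \eqref{empty} at $J=\tau$ gives $\zeta_\tau\ge\mu(\tau)=1$. Hence $y_w\ge\psi_w=y_w^*$ everywhere, and any difference with $|T|=1$ is positive. If there is no such difference, \eqref{empty} gives $y=y^*$.

\emph{Part 4: conclusion.} The sum of all values of $f$ equals the average, over all choices of $\xi$, of
\[
\sum_{T,J}c_{T,J}\,y_T(J),\qquad c_{T,J}=\prod_{w\in T}\pi_w\prod_{q\in Q_U\setminus J}\pi_q.
\]
Let $R$ be the least $\pi_q$ over the small primes, and give level $(|T|,|J|)$ the scale $P^{|T|}R^{gm-|J|}$. Consecutive scales have ratio $1/R$ or $R^{gm}/P$. The quotient of $c_{T,J}$ by its scale is at least $\beta_T$, and it is as close to $\beta_T$ as we wish by the choice of the small primes and of $\eta$. So Lemma \ref{lex} applies: each box costs at least as much as $y^*$, with equality only if $y=y^*$. Since $\E f=\E f^*$, equality holds for every box. Every point lies in some box, so $f=f^*$.
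\end{proof}

\subsection{The Amplifier}

Consider a junction and a prime $c\in U^\circ\setminus\{a,b\}$, and put $X=U-c$. Suppose that each transversal of $X$ extends to exactly $\lambda\ge1$ transversals $\tau\to c$. The amplifier on $X$ has a class $X\cup\tau$ for each $\tau\to c$, with intended function $Wz_X(z_{\tau\setminus Q_c}-z_\tau)$. These functions add up to
\begin{equation}\label{amp}
G^*=z_X(\Psi-\psi_c),\qquad\Psi=\lambda W\prod_{w\in X^\circ}\sigma_w.
\end{equation}
Thus $G^*+z_X\psi_c$ is a type I signal on $X$ of weight $\lambda W$.

\begin{lemma}\label{amplifier}
Fix the phases. Let $G\ge0$ be a function of $X\cup Q_U$ with $\E G=\E G^*$. If $G+z_X\psi_c+h\in\cN(X)$ for some $h$ independent of $Q_c$, then $G=G^*$.
\end{lemma}

\begin{proof}
Write $\omega$ for the coordinates in $Q_U$, and define
\[
\hat G(\omega)=\sum_{x_X}k_XG(x_X,\omega),\qquad V(\omega)=\sum_{x_X\ne\alpha_X}G(x_X,\omega).
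\]
Then $|\hat G(\omega)-G(\alpha_X,\omega)|\le2V(\omega)/P$. By \eqref{kernel}, $\hat G+\psi_c$ is independent of $Q_c$. Let $\omega^+$ be $\omega$ with all coordinates in $Q_c$ set to their phases. Since $\psi_c(\omega^+)=\Psi(\omega)$, we have $\hat G(\omega)=\hat G(\omega^+)+\Psi(\omega)-\psi_c(\omega)$. Using $G(\alpha_X,\omega^+)\ge0$, we obtain
\begin{equation}\label{ampineq}
G(\alpha_X,\omega)\ge\Psi(\omega)-\psi_c(\omega)-\frac2P\big(V(\omega)+V(\omega^+)\big).
\end{equation}
Adding $V(\omega)$ and summing over $\omega$ gives
\[
\sum G\ge\sum G^*+\Big(1-\frac{2(1+d_{Q_c})}P\Big)\sum_\omega V(\omega).
\]
For large $P$ this forces $V=0$. Then \eqref{ampineq} gives $G\ge G^*$, and equality follows from the equal means.
\end{proof}

\section{Construction of the Irreducible Instance}

The construction has three steps. We first build a long network in which each node receives signals from two earlier nodes. We then give the nodes addresses, using few primes. Finally, we place the building blocks on the network, so that the weight doubles in each generation.

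\subsection{Step 1: A Long Network}

Two points of the torus $\Z_\Lambda^r$ are \emph{neighbors} if they differ by $\pm\bm e_i$ for a unit vector $\bm e_i$. The growth rule below is that of two-neighbor bootstrap percolation, guided along a path that keeps away from itself, as in snake-in-the-box codes.

\begin{lemma}\label{network}
Let $\Lambda\ge4$ be even. There is a set of \emph{sites} in $\Z_\Lambda^r$, each with a generation $\gen(\bm s)\in\Z_{\ge0}$, such that:
\begin{enumerate}
\item[(a)] each site of generation $j\ge1$ has two distinct \emph{parents}, which are neighboring sites with generations in $[j-3,j]$;
\item[(b)] the parent relation has no directed cycle;
\item[(c)] some site has generation at least $2(\Lambda/2)^{r-1}-4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the cycle that starts at $\bm0$ and repeats the steps $\bm e_1,\dots,\bm e_r$ a total of $\Lambda$ times. Its points satisfy $s_i-s_r\in\{0,1\}$ for all $i$. Take a Hamiltonian path in the grid $\{0,\dots,\Lambda/2-1\}^{r-1}\times\{0\}$, multiply it by $2$, and insert the midpoints of its edges. This gives a path $\theta_0,\dots,\theta_\ell$ with unit steps, where $\ell=2(\Lambda/2)^{r-1}-2$. Put $\Gamma_j=\Gamma+\theta_j$.

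We claim that $\Gamma_j$ and $\Gamma_{j'}$ can meet only if $|j-j'|\le2$. If they meet, then $\theta_j$ and $\theta_{j'}$ differ by at most $1$ in each coordinate, since their entries lie in $[0,\Lambda-2]$. Each has at most one odd entry. If they are odd in the same coordinate, they are equal. Otherwise, choose in each coordinate an even one of their two entries. The resulting point lies on the path, at most one step from each of them. This proves the claim.

The sites are the points of $\bigcup_j\Gamma_j$, and $\gen(\bm s)$ is the least $j$ with $\bm s\in\Gamma_j$. Let $\bm s$ have generation $j\ge1$. If $\theta_j-\theta_{j-1}=\bm e_i$, its first parent is $\bm s-\bm e_i$ and its second parent is its successor on $\Gamma_j$. If $\theta_j-\theta_{j-1}=-\bm e_i$, they are $\bm s+\bm e_i$ and its predecessor on $\Gamma_j$. The parents are distinct and lie in $\Gamma_{j-1}$ and $\Gamma_j$, so the claim gives (a). Applied to $\Gamma_\ell$, it gives (c).

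A directed cycle would stay within one generation $j\ge1$. It would use only second parents, and so it would traverse all of $\Gamma_j$. But $\Gamma$ has a step in every direction, so $\Gamma_j$ contains a point of $\Gamma_{j-1}$. This proves (b).
\end{proof}

\subsection{Step 2: Addresses}

Let $n$ be large, and let $n_0,\dots,n_{r-2}$ be distinct odd primes in $(n,2n]$. Put $\Lambda=2rn_0\cdots n_{r-2}$. For an integer $k$, define
\[
c_j(k)=k\bmod n_j\quad(0\le j\le r-2),\qquad c_{r-1}(k)=\sum_{j=0}^{r-2}c_j(k).
\]
For $s=rk+j\in\Z_\Lambda$ with $0\le j<r$, define the \emph{letter} $\mathsf a(s)=(s\bmod2r,\ c_j(k))$. There are at most $4r^2n$ letters. The \emph{window} at $s$ is $H(s)=\{\mathsf a(s),\dots,\mathsf a(s+r-1)\}$.

\begin{lemma}\label{windows}
For $s\ne s'$, we have $|H(s)\cap H(s')|\le r-1$, with equality if and only if $s'=s\pm1$.
\end{lemma}

\begin{proof}
Consecutive windows share exactly $r-1$ letters. Conversely, suppose $H(s)$ and $H(s')$ share at least $r-1$ letters. Their first components form arcs of length $r$ in $\Z_{2r}$. So $s'\equiv s+\Delta\pmod{2r}$ with $\Delta\in\{-1,0,1\}$. Put $s''=s'-\Delta$. Then $\mathsf a(s+i)=\mathsf a(s''+i)$ for at least $r-1$ of the values $i=0,\dots,r-1$.

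Write $s=rk+j$ and $s''=rk''+j$, where $k\equiv k''\pmod2$. The $r$ equations between letters are equivalent to the $r-1$ congruences $k\equiv k''\pmod{n_i}$ and the equation $c_{r-1}(k)=c_{r-1}(k'')$. Any $r-1$ of these imply the remaining one. Hence $s''=s$.
\end{proof}

Take $P=\lceil n\ln^2n\rceil$. By the prime number theorem, for large $n$ we can choose $p_0$ and assign a distinct large prime to each pair $(i,\text{letter})$ with $1\le i\le r$. The color of that prime consists of $i$ and the first component of the letter. The address $U(\bm s)$ of a site consists of $p_0$ and the primes assigned to the pairs $(i,\mathsf a)$ with $\mathsf a\in H(s_i)$.

By Lemma \ref{windows}, the addresses are distinct, and two of them share a facet exactly when their sites are neighbors. The facet shared with $\bm s+\bm e_i$ omits the first letter of $H(s_i)$, and the facet shared with $\bm s-\bm e_i$ omits the last. Consequently:
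\begin{enumerate}
\item[(A1)] Each facet lies in at most two addresses. If $U-w$ also lies in $U'\ne U$, then the color of $w$ does not occur in $U'$, so $Q_w\cap Q_{U'}=\emptyset$.
\item[(A2)] The facet $U-p_0$ lies in no other address. Neither do the $r(r-2)\ge3$ facets that omit an inner letter of a window. We call the latter \emph{private}.
\end{enumerate}

\subsection{Step 3: The Instance}

Set all phases to zero. For each site $\bm s$, with address $U$, include the following classes.
\begin{enumerate}
\item \emph{A junction} of weight $2^{\gen(\bm s)}$. If $\gen(\bm s)\ge1$, it has type I, and $U-a$ and $U-b$ are the facets shared with the parents. If $\gen(\bm s)=0$, it has type II, and $U-a$ and $U-b$ are private facets, each carrying \emph{a seed}.

\item \emph{Amplifiers.} Number the primes of each block by $\Z_g$, and label a transversal of $U$ by the sum of its numbers. For each child $\bm s'$, with shared facet $U-c$, route the transversals having $\lambda=2^{\gen(\bm s')-\gen(\bm s)}$ chosen labels to $c$. We have $\lambda\le8$ and at most $2r$ children, so at least one of the $g=16r+1$ labels remains. Route all remaining labels to one $c$ such that $U-c$ is an unused private facet, called the \emph{terminal facet}. Each transversal of a facet $U-c$ has exactly one extension with each label. So we can place an amplifier on every facet that receives labels, with $\lambda$ equal to their number.

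\item \emph{Closing classes.} Let $\varphi$ be one of the three remainders in \eqref{expanded}, or the signal produced on the terminal facet $X$. Add sources with intended function $\max\varphi-\varphi$. For the terminal signal, they belong to class $X\cup Q_X$. For a remainder, they belong to class $Y\cup Q_U$, where $Y$ is $U-a-b$, $U-a-p_0$ or $U-b-p_0$.
\end{enumerate}
The classes for remainders contain no facet of any address, since $Y$ is too small. If some of them coincide, we add their intended functions. All other classes listed are pairwise distinct. Call the resulting instance $\bm d$.

\begin{lemma}\label{rigid}
The instance $\bm d$ is tight. In every profile of $\bm d$, the function of each junction equals its intended function for some choice of phases.
\end{lemma}

\begin{proof}
Add up all intended functions, using \eqref{expanded}. By \eqref{amp}, each nonzero term $\psi_cz_{U-c}$ combines with its amplifier into a signal. On a facet shared with a child, this signal has the child's weight and cancels the child's term $-h_a$ or $-h_b$. At generation zero, those terms are canceled by the seeds. Only terminal signals and remainders are left, and the closing classes complete them to constants. So the intended functions form a profile, and $\bm d$ is tight by Lemma \ref{profile}.

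Now take any profile. We argue by induction, treating parents before their children. Let $f$ be the junction function at a site with address $U$. We verify the hypotheses of Lemma \ref{junction} by applying \eqref{local} to each facet.

Consider $X=U-a$, the case of $U-b$ being the same. At generation zero, the classes containing $X$ are the junction and the classes of the seed. Since $f$ is independent of $x_{q_0}$, Lemma \ref{seed} gives $f+h_a\in\cN(X)$ for a type II signal $h_a$ of weight $1$.

At a later generation, $X=U'-c$ for the address $U'$ of a parent. The classes containing $X$ are the two junctions and the classes of the parent's amplifier on $X$. Let $G$ be the sum of the amplifier's functions. By induction and \eqref{expanded}, the parent's function equals $z_X\psi_c$ modulo $\cN(X)$, with the parent's phases and routing. Hence $G+z_X\psi_c+f\in\cN(X)$. By (A1), $f$ is independent of $Q_c$. Lemma \ref{amplifier} now gives $f+h_a\in\cN(X)$ for a type I signal $h_a$ with the weight of the present site.

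No other class contains $U-p_0$, by (A2). So (i) holds.

For $w\in U^\circ\setminus\{a,b\}$, the classes containing $U-w$ are this junction, the amplifier classes $(U-w)\cup\tau$ with $\tau\to w$, and at most one more. That one is either a neighboring junction or the closing class of the terminal facet. In both cases its function is independent of $Q_w$. So (ii) holds, and Lemma \ref{junction} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose $r\ge3$ with $(r-1)^2/(r^2+2)>1-\varepsilon$, and put $n=\lfloor D^{1/(r^2+2)}\rfloor$. The small primes and $q_0$ depend only on $r$. So every constraint of $\bm d$ is squarefree and is $O(P^{r^2+1})$. For large $D$, this is at most $n^{r^2+2}\le D$.

Since $\Lambda/2\ge rn^{r-1}$, Lemma \ref{network}(c) gives a site of generation at least $n^{(r-1)^2}$. For large $D$, its junction has weight $W\ge2^{D^{1-\varepsilon}}$. By Lemma \ref{rigid} and \eqref{values}, in every profile the function of this junction is nonzero, takes only values divisible by $W$, and vanishes wherever three coordinates in $U$ differ from their phases.

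Take a lossless grouping of $\bm d$ with the largest number of groups. All its groups are tight and irreducible. By Lemma \ref{shift}, one of them needs at least $W$ channels. This group is the required instance.
\end{proof}

\subsection{Remarks}

Theorem \ref{lower} compares with the results of \cite{wang} as follows.
\begin{itemize}
\item The fully utilized groups of \cite[Theorems 1 and 2]{wang} all split without loss into one-channel groups. Indeed, a harmonic vector with base $u$ consists of bundles that each act as one source with constraint $u$, and any $u$ bundles fill a channel. With two bases, what remains has integer load less than $2$, and it fits on one channel by \cite[Lemma 4]{wang}. In contrast, a list of groups that suffices for all tight instances must include groups with $2^{D^{1-o(1)}}$ channels.
\item An abundance of identical sources does not make it safe to give some of them their own channel. In the instance of Theorem \ref{lower}, some value $u_j$ has $o_j/u_j\ge2^{D^{1-\varepsilon}}/D$. Yet placing $u_j$ of these sources on a separate round-robin channel increases the total number of channels.
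\item The theorem concerns exact optimality. It guarantees a loss of one channel, which is small relative to $K^\star$, and its threshold on $D$ is very large. It is consistent with the small average gaps observed in \cite{wang}.
\end{itemize}

\section{Upper Bound on the Group Size}

We show that if the multiplicities of a tight instance have a large jump, then the more numerous sources can be rescheduled almost evenly. One channel can then be split off.

\begin{proof}[Proof of Theorem \ref{upper}]
Let $M$ be the least common multiple of the constraints. For each prime power $p^k$ exactly dividing $M$, write $t\bmod p^k$ in base $p$. These digits, over all $p$, are coordinates on $\Z_M$. Let $R_{p,i}f$ be $f$ evaluated after all but the lowest $i$ digits for $p$ are set to zero, and let $R_{p,-1}=0$. These operators commute. For a divisor $e=\prod_pp^{i_p}$ of $M$, put
\[
\partial_e=\prod_{p\mid M}(R_{p,i_p}-R_{p,i_p-1}).
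\]
By telescoping, $f=\sum_{e\mid M}\partial_ef$. If $f$ is integer-valued, then $\partial_ef$ is integer-valued and $e$-periodic. It is a signed sum of at most $e$ values of $f$, so $\|\partial_ef\|_\infty\le e\|f\|_\infty$. If $f$ is $u$-periodic with $u\mid M$ and $e\nmid u$, then $\partial_ef=0$.

Order the values so that $o_1\le\dots\le o_v$, and let $N_j=o_1+\dots+o_j$, with $N_0=0$. Take a profile $(f_i)$, fix $0\le j<v$, and put $h=f_1+\dots+f_j$. Then $0\le h\le N_j$. For each divisor $e>1$ of $M$,
\begin{equation}\label{components}
\partial_eh+\sum_{i>j,\ e\mid u_i}\partial_ef_i=0.
\end{equation}
If the sum over $i$ is nonempty, reduce all but one of its terms pointwise modulo $e$ into $[0,e)$, and change the last term so that \eqref{components} still holds. Call the new terms $g_{i,e}$. They are $e$-periodic and satisfy
\[
g_{i,e}\equiv\partial_ef_i\pmod e,\qquad\|g_{i,e}\|_\infty\le e(N_j+v).
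\]
An $e$-periodic function with values divisible by $e$ has an integer mean. So, for $i>j$, the function $g_i=\sum_{1<e\mid u_i}g_{i,e}$ satisfies $\E f_i-\E g_i\in\Z$. Also $\|g_i\|_\infty\le D^2(N_j+v)$, and $h+\sum_{i>j}g_i$ is constant.

Put $f_i'=g_i+\E f_i-\E g_i$. This function is integer-valued and $u_i$-periodic, it has the same mean as $f_i$, and
\[
f'_i\ge\frac{o_{j+1}}D-2D^2(N_j+v).
\]
Suppose that $o_{j+1}\ge2D^3(N_j+v)+D$. Then $f_i'\ge1$ for all $i>j$, so $(f_1,\dots,f_j,f'_{j+1},\dots,f'_v)$ is a profile. Subtracting $1$ from $f_v'$ gives a profile of the nonempty instance obtained by deleting $u_v$ sources with constraint $u_v$. The deleted sources fill one channel. By Lemma \ref{profile} this is a lossless grouping, contrary to irreducibility.

Hence $o_{j+1}<2D^3(N_j+v)+D$, which gives $N_{j+1}+v\le3D^3(N_j+v)$ for $D\ge2$. Iterating yields $N=N_v\le v(3D^3)^v$. Finally, $K^\star\le N$, since one channel per source is always enough.
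\end{proof}

\section{Conclusion}

This paper studied how far channel minimization under AoI constraints can be decomposed without losing a channel. For instances with constraints at most $D$ whose optimal number of channels equals their load, the worst-case number of channels in a group is $2^{D^{1+o(1)}}$. The lower bound holds for every grouping rule and every scheduler inside the groups. It also gives exact $K$-covers of the integers with moduli at most $D$ and $K\ge2^{D^{1-o(1)}}$ that cannot be split even if all residues are chosen again. Our upper bound uses exact periodicity and does not cover instances with spare capacity. Whether such instances can require still larger groups remains open.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{wang} L. Wang, J. Sun, Y. Sun, S. Zhou, and Z. Niu, ``A grouping-based scheduler for efficient channel utilization under age of information constraints,'' arXiv:2310.04817, 2023.
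\bibitem{aion} Q. Liu, C. Li, Y. T. Hou, W. Lou, and S. Kompella, ``Aion: A bandwidth optimized scheduler with AoI guarantee,'' in \emph{Proc. IEEE INFOCOM}, 2021.
\bibitem{barnoy} A. Bar-Noy and R. E. Ladner, ``Windows scheduling problems for broadcast systems,'' \emph{SIAM J. Comput.}, vol. 32, no. 4, 2003.
\bibitem{kawamura} A. Kawamura, ``Proof of the density threshold conjecture for pinwheel scheduling,'' arXiv:2606.27104, 2026.
\bibitem{kleinberg} R. Kleinberg and A. Mishra, ``NP-hardness and a PTAS for the pinwheel problem,'' arXiv:2604.13974, 2026.
\bibitem{fotakis} D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, and T. Tolias, ``Pinwheel scheduling is PSPACE-complete,'' arXiv:2611.34869, 2026.
\bibitem{zhang} M. Z. Zhang, ``On irreducible exactly $m$ times covering system of residue classes,'' \emph{J. Sichuan Univ. (Nat. Sci. Ed.)}, vol. 28, 1991.
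\bibitem{pan} H. Pan and L.-L. Zhao, ``Clique numbers of graphs and irreducible exact $m$-covers of $\mathbb Z$,'' arXiv:0804.0901, 2008.
\bibitem{steinberger} J. P. Steinberger, ``Minimal vanishing sums of roots of unity with large coefficients,'' \emph{Proc. London Math. Soc.}, vol. 97, 2008.
\bibitem{lam} T. Y. Lam and K. H. Leung, ``On vanishing sums of roots of unity,'' \emph{J. Algebra}, vol. 224, 2000.
\end{thebibliography}

\end{document}
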